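\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\BQP}{\textup{BQP}}
\newcommand{\QAP}{\textup{QAP}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Large neighborly faces of Boolean quadratic,\\
quadratic assignment and subgraph isomorphism polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polytope is $s$-neighborly if every set of at most $s$ vertices forms a face.
Maksimenko found, for each fixed $s$, an $s$-neighborly face of the Boolean quadratic polytope $\BQP(n)$ with $2^{\Theta(n^{1/\lceil s/3\rceil})}$ vertices.
In 2017 he transferred these faces to the Young polytope $P((n-2,2))$, in which he also found a 3-neighborly face with $2^{\lfloor n/2\rfloor}$ vertices.

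We show that, for some $c>0$ and all large $n$, $\BQP(n)$ has a $cn$-neighborly face with at least $2^{cn}$ vertices.
For a face of this size the neighborliness is optimal up to a factor $O(\log n)$.
For fixed $\varepsilon\in(0,1)$ and large $n$, both $P((n-2,2))$ and the quadratic assignment polytope $\QAP(n)$ have $n^{2-\varepsilon}$-neighborly faces with $(n!)^{\Omega(\varepsilon)}$ vertices.
The highest neighborliness of faces with superpolynomially many vertices is $n^{2-o(1)}$ for $\BQP(n)$ and $n^{4-o(1)}$ for the other two polytopes.
Finally, the largest 3-neighborly face of $P((n-2,2))$ has $n!/n^{\Theta(1)}$ vertices, while a 4-neighborly face has at most $(n!)^{6/7+o(1)}$.
\end{abstract}

For a set $V\subseteq\{0,1\}^d$ put
\[
Q(V)=\{x\otimes x \mid x\in V\}.
\]
We identify a 0/1-polytope, and each of its faces, with the set of its vertices. A polytope counts as a face of itself.
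\emph{The Boolean quadratic polytope} is $\BQP(n)=Q(\{0,1\}^n)$.
\emph{The quadratic assignment polytope} is $\QAP(n)=Q(\Pn)$, where $\Pn$ consists of the $n\times n$ permutation matrices.
\emph{The Young polytope} $P((n-2,2))$, $n\ge3$, is written $\phi_n$.
It has one vertex for each permutation $\pi$ of $[n]$.
The coordinates $z_{ef}$ of this vertex are indexed by pairs of edges of $K_n$, with $z_{ef}=1$ if $\pi(e)=f$ and $z_{ef}=0$ otherwise.
The last two polytopes both model the subgraph isomorphism problem~\cite{Onn:2009}.

A polytope is \emph{$s$-neighborly} if each set of at most $s$ of its vertices is a face.
The polytope $\BQP(n)$ is 3-neighborly~\cite{Deza:1992}, and so is $\QAP(n)$, which is a face of $\BQP(n^2)$.
The polytope $\phi_n$ is 2-neighborly~\cite{Onn:1993}, but not 3-neighborly~\cite{Maksimenko:2017}.
Faces can be much more neighborly than the polytopes themselves.
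Let $N_s(P)$ be the largest number of vertices of an $s$-neighborly face of~$P$.
Maksimenko~\cite{Maksimenko:2014} proved that
\[
N_s(\BQP(n))\ge 2^{\Omega(n^{1/\lceil s/3\rceil})}
\]
for fixed $s$, by a construction that requires $s=O(\log n)$.
In~\cite{Maksimenko:2017} he embedded $\BQP(k)$ as a face in $\phi_{2k}$.
He concluded that $N_3(\phi_n)\ge2^{\lfloor n/2\rfloor}$ and that $N_s(\phi_n)$ is superpolynomial for every fixed~$s$.
We know of no later improvement of these bounds, and we ask how far they can be raised.

First, the exponent $1/\lceil s/3\rceil$ can be replaced by~1, even when $s$ grows linearly with~$n$.

\begin{theorem}\label{thm:1}
There is a constant $c>0$ such that, for all sufficiently large $n$, the polytope $\BQP(n)$ has a $cn$-neighborly face with at least $2^{cn}$ vertices.
\end{theorem}

Faces inherited from $\BQP(\lfloor n/2\rfloor)$ have at most $2^{n/2}$ vertices.
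By working with permutations directly we get faces that are both larger and more neighborly.

\begin{theorem}\label{thm:2}
\textup{(a)} Fix $\varepsilon\in(0,1)$. For all sufficiently large $n$ and $s=n^{2-\varepsilon}$,
\[
N_s(\QAP(n))\ge(n!)^{\varepsilon/300},\qquad N_s(\phi_n)\ge(n!)^{\varepsilon/1300}.
\]
\textup{(b)} For all sufficiently large $n$ and all $s$ with $1\le s\le n/100$,
\[
N_s(\phi_{2n})\ge N_s(\QAP(n))\ge\Bigl(\frac{n}{100s}\Bigr)^{n/3}.
\]
\end{theorem}

If only a superpolynomial number of vertices is required, as in~\cite{Maksimenko:2014,Maksimenko:2017}, then $s$ can come close to the dimension of the polytope.

\begin{theorem}\label{thm:3}
For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for all sufficiently large $n$, the polytope $\BQP(n)$ has an $n^{2-\varepsilon}$-neighborly face, and the polytopes $\QAP(n)$ and $\phi_n$ have $n^{4-\varepsilon}$-neighborly faces, each with at least $2^{n^\delta}$ vertices.
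\end{theorem}

Two counting arguments limit any further improvement.

\begin{proposition}\label{prop:1}
\textup{(a)} If $P\subseteq\{0,1\}^d$ and $s$ is a positive integer, then $N_s(P)\le s(s+1)^{d/s}$.

\textup{(b)} For $m=\lfloor n/7\rfloor$,
\[
N_4(\BQP(n))<2^{n+1-m},\qquad N_4(\QAP(n))<2\,n!/m!,\qquad N_4(\phi_n)<2\,n!/m!.
\]
\end{proposition}

We may take $d=n^2$ for $\BQP(n)$ and $d=n^4$ for the other two polytopes.
Since $N_d(P)\le d(d+1)$, the exponents 2 and 4 in Theorem~\ref{thm:3} are exact.
An $s$-neighborly face of $\BQP(n)$ with $2^{\Omega(n)}$ vertices has $s=O(n\log n)$, so the neighborliness in Theorem~\ref{thm:1} is optimal up to a logarithmic factor.
Moreover, we obtain the orders of growth
\begin{align*}
\log N_s(\BQP(n))&=\Theta(n) &&\text{for } 1\le s\le cn,\\
\log N_s(\QAP(n)),\ \log N_s(\phi_n)&=\Theta(n\log n) &&\text{for } 1\le s\le n^{2-\varepsilon},\ \varepsilon \text{ fixed}.
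\end{align*}

The case $s=3$ for $\phi_n$ is different from all $s\ge4$.
In~\cite{Maksimenko:2017}, 3-neighborliness is refuted by a face isomorphic to $\phi_3$.
Up to symmetry this is the only obstruction, and avoiding it costs only a polynomial factor.

\begin{theorem}\label{thm:4}
Let $n\ge3$. Three distinct vertices of $\phi_n$ fail to form a face if and only if they correspond to $\sigma\circ(i\,j)$, $\sigma\circ(i\,k)$, $\sigma\circ(j\,k)$ for a permutation $\sigma$ and distinct $i,j,k\in[n]$.
Furthermore, for an absolute constant $C$,
\[
\frac{n!}{n^{5/2}}\le N_3(\phi_n)\le\frac{C(\ln n)^C\,n!}{n^{1/2}}.
\]
\end{theorem}

We do not determine the exact power of $n$ in Theorem~\ref{thm:4}, nor the best constants in Theorems~\ref{thm:1} and~\ref{thm:2}.
There is also a gap for faces with $(n!)^{\Omega(1)}$ vertices: Theorem~\ref{thm:2} reaches $s=n^{2-\varepsilon}$, and Proposition~\ref{prop:1} gives $s=O(n^3)$.

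The faces in Theorems~\ref{thm:1} and~\ref{thm:2} are obtained from one random linear equation.
We show that its solution set does not contain two disjoint bases of a subspace of small dimension, a property in the spirit of subspace evasive sets~\cite{Dvir:2012}.
Theorem~\ref{thm:3} uses the expanders of~\cite{Guruswami:2009}, an argument known from the recovery of nonnegative sparse vectors~\cite{Khajehnejad:2011}, and the encoding of a computation by a face (compare~\cite{Maksimenko:2012}).
Proposition~\ref{prop:1}(b) applies the box argument of Erd\H{o}s~\cite{Erdos:1964}.

\section{Proofs}

The affine functions on $Q(V)$ are exactly the polynomials of degree at most two on~$V$.
So $Q(X)$, $X\subseteq V$, is a face of $Q(V)$ if and only if $X$ is the zero set of such a polynomial that is nonnegative on~$V$.
Taking a sum of squares, we get the well-known fact that \emph{every system of linear equations on $V$ defines a face of $Q(V)$}.
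Also, affinely isomorphic sets $V$ and $V'$ give affinely isomorphic polytopes $Q(V)$ and $Q(V')$.

Let $W(q,w)$ be the set of $w\times q$ matrices with entries 0 and 1 that have exactly one 1 in each row.
We read them as words of length $w$ in an alphabet of size $q$.
The scalar product $\langle x,y\rangle$ is then the number of positions in which $x$ and $y$ agree.
Since $W(q,w)$ is defined by linear equations, $Q(W(q,w))$ is affinely isomorphic to a face of $\BQP(n)$ for $n\ge qw$.

For a permutation $\pi$, let $x_{ij}=1$ if $\pi(i)=j$ and $x_{ij}=0$ otherwise. Then
\begin{equation}\label{eq:xz}
z_{\{i,k\}\{j,l\}}=x_{ij}x_{kl}+x_{il}x_{kj},
\qquad
\sum_{e\ni i}\sum_{f\ni j}z_{ef}=1+(n-2)x_{ij}.
\end{equation}
The second equation counts the edges that contain both $\pi(i)$ and $j$.
It shows that $x_{ij}$ is an affine function on $\phi_n$.
The next lemma is announced, for $n=2m$, in the abstract of~\cite{Maksimenko:2017}. We include a proof.

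\begin{lemma}\label{lem:embed}
If $m\ge2$ and $n\ge2m$, then $\QAP(m)$ is affinely isomorphic to a face of $\phi_n$.
\end{lemma}

\begin{proof}
Require $\pi$ to preserve the set $[m]$, to fix all points greater than $2m$, and to permute the edges $\{i,m+i\}$, $i\in[m]$.
Each requirement says that some of the nonnegative functions $x_{ij}$, $z_{ef}$ vanish, so we get a face.
On this face $\pi$ is an arbitrary permutation of $[m]$, extended by $\pi(m+i)=m+\pi(i)$.
By~\eqref{eq:xz}, every $z_{ef}$ is a polynomial of degree at most two in $x_{ij}$, $i,j\in[m]$.
Conversely, $x_{ij}x_{kl}=z_{\{i,m+k\}\{j,m+l\}}$ for $i,j,k,l\in[m]$.
\end{proof}

The following two lemmas are common to the proofs of Theorems~\ref{thm:1} and~\ref{thm:2}.

\begin{lemma}\label{lem:bases}
Let $X\subseteq\{0,1\}^d\setminus\{0\}$.
If $Q(X)$ is not $s$-neighborly, then $X$ contains two disjoint bases $B$, $B'$ of one linear subspace of dimension $r$, where $1\le r\le s$.
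\end{lemma}

\begin{proof}
Choose $S\subseteq X$, $|S|\le s$, such that $Q(S)$ is not a face, and let $Y$ be the intersection of $X$ with the linear span of $S$.
Then $Q(Y)$ is a face containing $Q(S)$, so it is not a simplex. Hence
\[
\sum_{y\in Y_1}\lambda_y\,y\otimes y=\sum_{y\in Y_2}\lambda_y\,y\otimes y
\]
for some disjoint nonempty $Y_1,Y_2\subseteq Y$ and positive $\lambda_y$.
The quadratic form of the left side vanishes exactly on $Y_1^\perp$, and that of the right side exactly on $Y_2^\perp$.
Thus $Y_1$ and $Y_2$ have the same span, and we choose a basis in each.
\end{proof}

\begin{lemma}\label{lem:hash}
Suppose that every vector of $V\subseteq\{0,1\}^d$ has exactly $w\ge1$ ones, and let $1/|V|\le\rho\le1/(11w^2)$.
Suppose that, for each $r\ge1$, at most a fraction $\rho^r$ of the tuples in $V^r$ are declared bad.
Then there is $X\subseteq V$ such that $Q(X)$ is a face of $Q(V)$,
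\[
|X|\ge\frac1{22w^2\rho},
\]
and no linearly independent tuple of elements of $X$ is bad.
\end{lemma}

\begin{proof}
Put $K=\lceil10w\rho|V|\rceil\le11w\rho|V|$.
Choose $a\in[K]^d$ and $b\in[wK]$ uniformly and independently, and let $X=\{x\in V\mid\langle a,x\rangle=b\}$.
Then $Q(X)$ is a face.

Given $r$ linearly independent vectors, select $r$ coordinates on which they form a nonsingular matrix.
Once $b$ and the other coordinates of $a$ are fixed, at most one choice of the selected coordinates puts all $r$ vectors in~$X$.
So $X$ contains a linearly independent bad tuple with probability at most
\[
\sum_{r\ge1}\Bigl(\frac{\rho|V|}K\Bigr)^r\le\frac1{10w-1}<\frac1{8w}.
\]

One given vector lies in $X$ with probability $1/(wK)$, and two distinct vectors with probability at most $1/(wK^2)$. Therefore
\[
\mu=\E|X|=\frac{|V|}{wK}\ge\frac1{11w^2\rho}\ge1,\qquad \E|X|^2\le\mu+w\mu^2\le2w\mu^2.
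\]
By the Paley--Zygmund inequality, $|X|\ge\mu/2$ with probability at least $1/(8w)$.
Hence some choice of $a$ and $b$ has both required properties.
\end{proof}

Two distinct vectors of such a set $V$ are linearly independent. So no two distinct elements of $X$ form a bad pair.

To exclude the bases of Lemma~\ref{lem:bases} we use a standard bound (see~\cite{Alon:2009} for the method). For a nonzero real square matrix $G$,
\begin{equation}\label{eq:rank}
\rank G\ge\frac{(\tr G)^2}{\sum_{u,v}G_{uv}^2}.
\end{equation}
Symmetry is not needed: $|\tr G|$ is at most the sum of the nonzero singular values, and the Cauchy--Schwarz inequality applies.

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:1}}]
Put
\[
q=2^{22},\qquad \Lambda=20\ln q,\qquad \theta=1/160,\qquad w=\lfloor n/q\rfloor,\qquad V=W(q,w).
\]
Then $4\Lambda\le\sqrt q$ and $e^{4\Lambda\theta}=\sqrt q$.
It suffices to find a $w$-neighborly face of $Q(V)$ with $2^{\Omega(w)}$ vertices.

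For $x,y\in V$ define
\[
\xi(x,y)=\langle x,y\rangle-w/q,\qquad g(x,y)=\min\{|\xi(x,y)|,\theta w\}^2.
\]
Fix $y$ and choose $x$ uniformly. Then $\langle x,y\rangle$ is binomial with parameters $w$ and $1/q$, so
\[
\E e^{\beta\xi}\le\exp\Bigl(\frac wq(e^\beta-1-\beta)\Bigr)\le\exp\Bigl(\frac{w\beta^2e^{|\beta|}}{2q}\Bigr).
\]
For $0\le t\le\theta$, Markov's inequality with $\beta=\pm4\Lambda t$ gives
\begin{equation}\label{eq:tail}
\Pr(|\xi|\ge tw)\le2\exp\bigl(-4\Lambda t^2w+8\Lambda^2t^2w/\sqrt q\bigr)\le2e^{-2\Lambda t^2w}.
\end{equation}
Consequently $Z=e^{\Lambda g/w}$ satisfies $\Pr(Z\ge u)\le2u^{-2}$ for all $u\ge1$, and $\E Z\le3$.

Call $(x_1,\dots,x_r)\in V^r$ \emph{regular} if
\[
\sum_{j=1}^r g(x_j,y)\le w^2/10\qquad\text{for all } y\in V.
\]
Let $r\le w$. By Markov's inequality and a union bound over $y$, a uniformly random tuple fails to be regular with probability at most
\[
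q^w\,3^r\,e^{-\Lambda w/10}=3^rq^{-w}\le1/2.
\]

We now use concentration for the Hamming distance~\cite[Proposition~2.1.1]{Talagrand:1995}: in a product of $N$ probability spaces, the points at distance at least $t$ from a set of measure at least $1/2$ have measure at most $2e^{-t^2/N}$.
Declare an $r$-tuple, $r\le w$, bad if it cannot be made regular by changing at most $\theta rw/8$ of its $rw$ letters.
The fraction of such tuples is at most $2e^{-\theta^2rw/64}$.
In addition, declare a pair $(x,y)$ bad if $|\xi(x,y)|>\theta w/2$.
By~\eqref{eq:tail}, the fraction of such pairs is at most $2e^{-\Lambda\theta^2w/2}$.
So for large $w$ Lemma~\ref{lem:hash} applies with $\rho=e^{-\theta^2w/100}$.
It yields a face $Q(X)$ with $2^{\Omega(w)}$ vertices.

Suppose that $Q(X)$ is not $w$-neighborly, and take $B$, $B'$ and $r\le w$ from Lemma~\ref{lem:bases}.
Neither basis is bad. Make each of them regular by changing at most $\theta rw/8$ letters, and let $u'$ be the word obtained from $u\in B\cup B'$.
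Let $S$ consist of those $u$ in which at most $\theta w/2$ letters were changed.
Each basis has at most $r/4$ words outside $S$, so $|S|\ge3r/2$.
Consider the matrix
\[
G_{uv}=\xi(u',v)=\langle u'-q^{-1}\mathbf 1,\,v\rangle,\qquad u,v\in S,
\]
where $\mathbf1$ has all entries equal to 1.
The column with index $v$ depends linearly on $v$. Hence $\rank G\le r$.

The diagonal entries of $G$ lie between $(1-\theta/2-1/q)w\ge0.99w$ and $w$.
If $u\ne v$, then the pair $(u,v)$ is not bad, so
\[
|G_{uv}|\le|\xi(u,v)|+\theta w/2\le\theta w,
\]
and $G_{uv}^2=g(u',v)$.
The words $u'$ form two regular tuples, so the sum of squares in each column is at most $w^2+2w^2/10$.
Now~\eqref{eq:rank} gives
\[
\rank G\ge\frac{0.99^2}{1.2}\cdot\frac{3r}2>r,
\]
a contradiction.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:2}}]
We apply Lemma~\ref{lem:hash} to $V=\Pn$ with $w=n$, and we regard a 0/1-matrix as the set of cells that contain its ones.

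(a) Put
\[
T=n^{\varepsilon/3},\qquad L=12/\varepsilon,\qquad \rho=n^{-\varepsilon n/300}.
\]
Call a tuple $(x_1',\dots,x_r')$ of sets of cells \emph{sparse} if, for every $y\in\Pn$, the numbers $|x_j'\cap y|$ that are at least $T$ have sum at most $Ln$.
Declare $(x_1,\dots,x_r)\in V^r$, $r\le s$, bad if it cannot be made sparse by deleting at most $rn/10$ cells in total from its members.

To count these tuples, start with $x_j'=x_j$ and repeat the following step as long as at most $rn/10$ cells have been deleted.
Choose $y\in\Pn$ that violates sparseness, and replace $x_j'$ by $x_j'\setminus y$ for every $j$ with $|x_j'\cap y|\ge T$.
Suppose that the process makes $t$ steps and deletes $D$ cells.
Let $p$ be the number of pairs (step, $j$) for which a deletion occurs. Then
\[
rn/10<D\le rn,\qquad t\le D/(Ln)\le r\le n^2,\qquad p\le D/T.
\]
There are at most $n^9$ triples $(D,t,p)$. For a given triple, the original tuple is determined by the following data:
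\begin{enumerate}
\item the $t$ matrices $y$, with at most $n^{nt}\le n^{D/L}$ possibilities;
\item the $p$ pairs (step, $j$), with at most $(tr)^p\le n^{4D/T}$ possibilities;
\item the rows of the cells deleted for each of these pairs, with at most $\binom{pn}D\le(en/T)^D$ possibilities;
\item the columns of the cells that remain, with at most $n^{rn-D}$ possibilities.
\end{enumerate}
Since $n^{1/L}/T=n^{-\varepsilon/4}$, for large $n$ the product of these four numbers is at most
\[
n^{rn}\bigl(e\,n^{4/T-\varepsilon/4}\bigr)^D\le n^{rn}n^{-\varepsilon D/5}\le n^{rn}n^{-\varepsilon rn/50}.
\]
As $n!\ge(n/e)^n$, the fraction of such tuples is at most $n^9e^{rn}n^{-\varepsilon rn/50}$. For large $n$ this is at most $\rho^r/2$, for all $r\ge1$.

In addition, declare a pair $(x,y)$ bad if $|x\cap y|\ge n/(10L)=\varepsilon n/120$.
With $k=\lceil\varepsilon n/120\rceil$, the fraction of such pairs is at most $\binom nk(n-k)!/n!=1/k!$, which is at most $\rho^2/2$ for large $n$.
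Lemma~\ref{lem:hash} now gives a face $Q(X)$ with
\[
|X|\ge n^{\varepsilon n/300}/(22n^2)\ge(n!)^{\varepsilon/300}.
\]

Suppose that $Q(X)$ is not $s$-neighborly, and take $B$, $B'$ and $r\le s$ from Lemma~\ref{lem:bases}.
Make each basis sparse by at most $rn/10$ deletions, and let $u'$ be what remains of $u$.
The matrix
\[
G_{uv}=\langle u',v\rangle=|u'\cap v|,\qquad u,v\in B\cup B',
\]
has rank at most $r$ and trace at least $1.8rn$.
We estimate the sum of squares in one column.
The diagonal entry contributes at most $n^2$.
The entries smaller than $T$ contribute at most $2sT^2=2n^{2-\varepsilon/3}\le n^2/10$.
The other entries have sum at most $2Ln$ by sparseness, and each of them is at most $n/(10L)$ because $X$ has no bad pair of distinct elements.
So they contribute at most $n^2/5$.
By~\eqref{eq:rank},
\[
\rank G\ge\frac{(1.8rn)^2}{2r\cdot1.3n^2}>r,
\]
a contradiction.

For $\phi_n$, apply this result with $\varepsilon/2$ to $\QAP(m)$, $m=\lfloor n/2\rfloor$, and use Lemma~\ref{lem:embed}.
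For large $n$ we have $m^{2-\varepsilon/2}\ge n^{2-\varepsilon}$ and $(m!)^{\varepsilon/600}\ge(n!)^{\varepsilon/1300}$.

(b) The first inequality follows from Lemma~\ref{lem:embed}.
For the second, declare an $r$-tuple, $r\le s$, bad if its members together occupy at most $h=2rn/3$ cells.
There are at most $(en^2/h)^h$ sets of at most $h$ cells.
The number of permutation matrices inside such a set is at most the product of its row sizes, and so at most $(h/n)^n$.
Thus the fraction of bad $r$-tuples is at most
\[
\Bigl(\frac{3en}{2r}\Bigr)^{2rn/3}\Bigl(\frac{2r}3\Bigr)^{rn}\Bigl(\frac en\Bigr)^{rn}
=\Bigl(\frac{2e^5r}{3n}\Bigr)^{rn/3}\le\rho^r,
\qquad \rho=\Bigl(\frac{99s}n\Bigr)^{n/3}.
\]
Here $n^{-n/3}\le\rho\le0.99^{n/3}$. So for large $n$ Lemma~\ref{lem:hash} gives a face $Q(X)$ with $|X|\ge1/(22n^2\rho)\ge(n/(100s))^{n/3}$.

Suppose that $X$ contains bases $B$, $B'$ as in Lemma~\ref{lem:bases}.
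Choose an inclusion-minimal nonempty $S\subseteq B\cup B'$ with $|S|\ge2\rank S$, and put $r=\rank S\le s$.
Then $r\ge2$, and $|S|=2r$ by minimality.
Take a cell occupied by some member of $S$.
The members that avoid this cell have rank at most $r-1$, so by minimality there are at most $2r-3$ of them.
Hence every occupied cell lies in at least three members of $S$, and at most $2rn/3$ cells are occupied.
Any $r$ linearly independent members of $S$ therefore form a bad tuple, a contradiction.
\end{proof}

For the next proof we need the expanders of Guruswami, Umans and Vadhan~\cite[Theorem~1.3]{Guruswami:2009}.
We state their result with error parameter $1/4$.
Fix $\alpha>0$. For all integers $k\ge2$ and $s\ge1$ with $2s\le2^k$, there is a map
\[
\Gamma\colon\{0,1\}^k\times[D]\to[M],\qquad D=k^{O(1)},\quad M\le D^2(2s)^{1+\alpha},
\]
computable in time $k^{O(1)}$, such that the sets $\Gamma(U)=\Gamma(U\times[D])$ satisfy
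\begin{equation}\label{eq:exp}
|\Gamma(U)|\ge\tfrac34D|U|\qquad\text{for all } U\subseteq\{0,1\}^k \text{ with } |U|\le2s.
\end{equation}
The constants in $O(1)$ depend only on $\alpha$.

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:3}}]
Let $\Gamma$ be as above, with $\alpha=\varepsilon/4$.
Let $p\ge2$ be the least power of two with $p^4\ge M$, so that $p\le2M^{1/4}$, and put $q=p^2$.
We view the $q$ letters as strings of $\log_2q\ge2$ bits, and we write an element of $[M]$ in binary as a pair of letters.
Take a circuit with $k^{O(1)}$ NAND gates that computes $\Gamma(a,1),\dots,\Gamma(a,D)$ from $a\in\{0,1\}^k$.

Encode $a$ by a word of length $w=k^{O(1)}$.
The word has one letter for each input bit, one letter for each gate, holding the two bits that enter the gate, and two letters for each value $\Gamma(a,t)$.
Unused bits are zero.
These $2^k$ words are characterized by the vanishing of the unused bits and by agreement along each wire.
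Each condition equates a function of one letter with a constant or with a function of another letter.
Any function of one letter is linear on $W(q,w)$.
So these words define a face $F$ of $Q(W(q,w))$, and we identify its vertices with the strings $a$.

We claim that $F$ is $s$-neighborly. For $v\in[M]$ let
\[
f_v(a)=|\{t\in[D]\mid\Gamma(a,t)=v\}|.
\]
This is a sum of products of two coordinates of the word, so it is a nonnegative affine function on $F$.
Let $S\subseteq F$, $|S|\le s$.
The equations $f_v=0$, $v\notin\Gamma(S)$, define a face $F'\supseteq S$ of $F$ with $|\Gamma(F')|\le Ds$.
By~\eqref{eq:exp}, $|F'|<2s$.
For any nonempty $U\subseteq F'$ we then have $|\Gamma(U)|>D|U|/2$, so some $f_v$ is nonzero at exactly one point of $U$.
Hence $U$ is not the support of an affine dependence.
Thus $F'$ is a simplex, and $S$ is a face.

Next, $Q(W(p^2,w))$ is affinely isomorphic to a face of $\QAP(m)$ whenever $m\ge2pw$.
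To see this, choose disjoint $p$-element sets $A_1,B_1,\dots,A_w,B_w\subseteq[m]$.
Require a permutation matrix to be symmetric, to have exactly one 1 in each block $A_t\times B_t$, and to vanish outside the diagonal, these blocks and their transposes.
These are linear equations.
Their solutions are the products of $w$ transpositions, the $t$-th of which joins $A_t$ to $B_t$.
The blocks $A_t\times B_t$ form an arbitrary word of $W(p^2,w)$, and all other entries are affine functions of this word.

So $F$ occurs as a face of $\BQP(n)$ if $qw\le n$.
If $4pw\le n$, it occurs as a face of $\QAP(n)$ and, by Lemma~\ref{lem:embed}, of $\phi_n$.
For a constant $C$ that depends only on $\varepsilon$,
\begin{align*}
qw&\le k^Cn^{(1-\varepsilon/2)(1+\varepsilon/4)} &&\text{if } s=\lceil n^{2-\varepsilon}\rceil,\\
4pw&\le k^Cn^{(1-\varepsilon/4)(1+\varepsilon/4)} &&\text{if } s=\lceil n^{4-\varepsilon}\rceil.
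\end{align*}
Both exponents of $n$ are at most $1-\varepsilon^2/16$.
Take $k=\lceil n^\delta\rceil$ with $0<\delta<\varepsilon^2/(16C)$.
For large $n$, both right sides are at most $n$, and $2s\le2^k$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition~\ref{prop:1}}]
(a) Let an $s$-neighborly face have $N\ge s$ vertices.
Each $s$-subset is a face whose relative interior contains its barycenter.
So different $s$-subsets have different sums.
These sums lie in $\{0,\dots,s\}^d$, and therefore $(N/s)^s\le\binom Ns\le(s+1)^d$.

(b) Suppose that $X\subseteq A\times Y$ has density $\gamma\ge2/|A|$.
For distinct $a,a'\in A$, consider the set of $y$ with $(a,y),(a',y)\in X$.
By convexity, its average density in $Y$ is at least $\gamma|A|(\gamma|A|-1)/|A|^2\ge\gamma^2/2$.

Now let $|A_1|\ge K$, $|A_2|\ge K^2$, $|A_3|\ge K^4$, and let $X\subseteq A_1\times A_2\times A_3$ have density at least $2/K$.
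Two applications of this observation give densities at least $2/K^2$ and $2/K^4$.
Hence $X$ contains a \emph{box}, that is, a product of three two-element sets.

Split $[n]$ into three blocks of sizes $m$, $2m$ and $n-3m\ge4m$.
This presents $\{0,1\}^n$ as such a product with $K=2^m$.
Permutations fall into classes according to the images of the three blocks, and each class is such a product with $K=m!$.
So a face that violates one of the stated bounds contains a box.
Label the eight points of the box by three bits.
The vector, or the permutation matrix, is an affine function of these bits.
Hence each coordinate of the vertex has degree at most two in them, and its alternating sum over the box is zero.
Four of the vertices thus have the same sum as the other four, and they do not form a face.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:4}}]
We identify permutations with vertices of $\phi_n$.
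Each edge of $K_n$ is preserved by at least one of $(i\,j)$, $(i\,k)$, $(j\,k)$.
Right multiplication by this transposition matches the three permutations
\begin{equation}\label{eq:triple}
\sigma\circ(i\,j),\qquad\sigma\circ(i\,k),\qquad\sigma\circ(j\,k)
\end{equation}
with $\sigma$, $\sigma\circ(i\,j\,k)$, $\sigma\circ(i\,k\,j)$, and it does not change the image of the edge.
So the two triples of vertices have equal sums.
Every face that contains~\eqref{eq:triple} therefore contains $\sigma$, and \eqref{eq:triple} is not a face.

Conversely, suppose that the smallest face $F$ containing distinct $\pi_1,\pi_2,\pi_3$ has a fourth vertex $\sigma$.
Left multiplication by $\sigma^{-1}$ only permutes the coordinates, so we may assume that $\sigma$ is the identity.
An affine function that is nonnegative on $F$ and vanishes at $\pi_1,\pi_2,\pi_3$ vanishes on all of $F$.
Applying this to $x_{ii}$ and $z_{ee}$, we see that each point and each edge is preserved by some $\pi_t$.
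Let $D_t$ be the set of points moved by $\pi_t$. Then $|D_t|\ge2$.

Suppose first that $D_1,D_2,D_3$ are pairwise disjoint.
Each $\pi\in F$ satisfies $\pi(i)\in\{\pi_1(i),\pi_2(i),\pi_3(i)\}$ for all $i$, so it preserves every $D_t$.
Choose $i_t\in D_t$, and put $j_t=\pi_t(i_t)$ and $u_t=x_{i_tj_t}$.
By~\eqref{eq:xz}, on $F$ we have $u_tu_{t'}=z_{\{i_t,i_{t'}\}\{j_t,j_{t'}\}}$ for $t\ne t'$. Hence
\[
1-u_1-u_2-u_3+u_1u_2+u_1u_3+u_2u_3
\]
is a nonnegative affine function on $F$.
It equals 0 at $\pi_1,\pi_2,\pi_3$ and 1 at the identity, which is impossible.

So we may assume that there is $i\in D_1\cap D_2$, and then $i\notin D_3$.
For $l\in D_3$, the edge $\{i,l\}$ is not preserved by $\pi_3$. It is thus preserved by $\pi_1$ or $\pi_2$, which must send $i$ to $l$.
It follows that $D_3=\{j,k\}$, where $j=\pi_1(i)$ and $k=\pi_2(i)$ are distinct.
The same argument for $j\in D_1\cap D_3$ and for $k\in D_2\cap D_3$ gives $|D_2|=|D_1|=2$.
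So $\pi_1=(i\,j)$, $\pi_2=(i\,k)$, $\pi_3=(j\,k)$, as claimed.

For the lower bound, consider $h(\pi)=\sum_i i\,\pi(i)$.
By~\eqref{eq:xz}, both $h$ and
\[
h^2=\sum_{i,j}i^2j^2x_{ij}+2\sum_{i<k}\sum_{j<l}ijkl\,z_{\{i,k\}\{j,l\}}
\]
are affine functions on $\phi_n$.
So each level set $h=b$ is a face, defined by $(h-b)^2=0$.
If it contained a triple~\eqref{eq:triple}, it would also contain $\sigma$. But
\[
h(\sigma)-h(\sigma\circ(i\,j))=(i-j)(\sigma(i)-\sigma(j))\ne0.
\]
Thus every level set is 3-neighborly.
For a uniformly random permutation, $h$ has variance $n^2(n+1)^2(n-1)/144\le n^5/81$.
By Chebyshev's inequality, at least $\frac34n!$ permutations lie in at most $\frac49n^{5/2}+1\le\frac34n^{5/2}$ level sets.
One of these sets has at least $n!/n^{5/2}$ elements.

For the upper bound we use Kane's theorem~\cite{Kane:2014} in degree two.
It states that if $\chi$ is the sign of a polynomial of degree at most two that has no zero on $\{0,1\}^m$, $m\ge3$, then
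\begin{equation}\label{eq:kane}
\sum_{i=1}^m\Pr\bigl(\chi(b)\ne\chi(b^{(i)})\bigr)\le C_0\sqrt m\,(\ln m)^{C_0}.
\end{equation}
Here $b$ is uniform in $\{0,1\}^m$, $b^{(i)}$ is $b$ with bit $i$ changed, and $C_0$ is an absolute constant.

Let $F$ be a 3-neighborly face, given as the zero set of a nonnegative affine function $f$, scaled so that $f\ge2$ at all other vertices.
We may assume that $n\ge9$. Fix $m=\lfloor n/3\rfloor$ disjoint triples in $[n]$.
Choose, uniformly and independently, a permutation $\pi$ and a transposition $\tau_i$ inside the $i$-th triple for each $i$. Put
\[
\pi_b=\pi\circ\tau_1^{b_1}\circ\dots\circ\tau_m^{b_m},\qquad b\in\{0,1\}^m.
\]
The matrix of $\pi_b$ is affine in $b$. By~\eqref{eq:xz}, $f(\pi_b)-1$ has degree at most two in $b$, so its sign satisfies~\eqref{eq:kane}.
For each $b$, the permutation $\pi_b$ is uniform and independent of $\tau_1,\dots,\tau_m$, and changing bit $i$ replaces it by $\pi_b\circ\tau_i$.
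Since $F$ contains no triple~\eqref{eq:triple},
\[
\Pr(\pi_b\in F,\ \pi_b\circ\tau_i\notin F)\ge\frac{|F|}{3\,n!}.
\]
Averaging~\eqref{eq:kane} over $\pi$ and the $\tau_i$, we get $m|F|/(3\,n!)\le C_0\sqrt m\,(\ln m)^{C_0}$, which gives the required bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alon:2009}
N.~Alon. Perturbed identity matrices have high rank: proof and applications, Combinatorics, Probability and Computing, \textbf{18} (2009), 3--15.

\bibitem{Deza:1992}
M.~Deza, M.~Laurent, S.~Poljak. The cut cone III: on the role of triangle facets, Graphs and Combinatorics, \textbf{8} (1992), 125--142.

\bibitem{Dvir:2012}
Z.~Dvir, S.~Lovett. Subspace evasive sets, Proceedings of STOC 2012, 351--358.

\bibitem{Erdos:1964}
P.~Erd\H{o}s. On extremal problems of graphs and generalized graphs, Israel Journal of Mathematics, \textbf{2} (1964), 183--190.

\bibitem{Guruswami:2009}
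V.~Guruswami, C.~Umans, S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes, J.~ACM, \textbf{56}(4) (2009), Article 20.

\bibitem{Kane:2014}
D.M.~Kane. The correct exponent for the Gotsman--Linial conjecture, Computational Complexity, \textbf{23} (2014), 151--175.

\bibitem{Khajehnejad:2011}
M.A.~Khajehnejad, A.G.~Dimakis, W.~Xu, B.~Hassibi. Sparse recovery of nonnegative signals with minimal expansion, IEEE Transactions on Signal Processing, \textbf{59} (2011), 196--208.

\bibitem{Maksimenko:2012}
A.N.~Maksimenko. An analog of the Cook theorem for polytopes, Russian Mathematics, \textbf{56} (2012), 28--34.

\bibitem{Maksimenko:2014}
A.N.~Maksimenko. $k$-Neighborly faces of the Boolean quadric polytopes, Journal of Mathematical Sciences, \textbf{203} (2014), 816--822.

\bibitem{Maksimenko:2017}
A.N.~Maksimenko. Affine maps between quadratic assignment polytopes and subgraph isomorphism polytopes, arXiv:1705.10081, 2017.

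\bibitem{Onn:1993}
S.~Onn. Geometry, complexity, and combinatorics of permutation polytopes, Journal of Combinatorial Theory, Series A, \textbf{64} (1993), 31--49.

\bibitem{Onn:2009}
S.~Onn. Two graph isomorphism polytopes, Discrete Mathematics, \textbf{309} (2009), 2934--2936.

\bibitem{Talagrand:1995}
M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces, Publications Math\'ematiques de l'IH\'ES, \textbf{81} (1995), 73--205.

\end{thebibliography}
\end{document}
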